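\documentclass[12pt,journal,draftcls,letterpaper,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{mythm}{Theorem}
\newtheorem{mycoly}{Corollary}
\newtheorem{mylm}{Lemma}
\newtheorem{mypropos}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\cI}{\mathcal I}
\newcommand{\hW}{\widehat W}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\adj}{adj}

\begin{document}
\title{Exact Distribution-Free Generalization Bound of Discriminant Analysis with Chosen Labels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
For Gaussian classes, the generalization ability of Fisher's linear discriminant analysis (FLDA) is governed by the ratio $\gamma=D/N$ of dimensionality to training sample size. We show that the same law is attainable on every data set, at finite sample size, if the learner chooses which $N$ examples to label. The choice uses only the features. A direction with discrimination power $\lambda$ then retains in expectation at least the fraction $(1-\gamma)\lambda/(\lambda+\gamma)$, which is the exact Gaussian limit of FLDA. We also determine the best possible asymptotic guarantee, for every $\gamma\in(0,\infty)$: it is the root $\delta\in(0,1)$ of $\lambda(1-\delta)(1+\lambda\delta)=\gamma(1+\lambda)^2\delta$. These results come from a theorem on least squares. For any $p$ features and arbitrary responses, $N\ge p$ labels suffice for an unbiased estimator whose expected loss is at most $(N+1)/(N-p+1)$ times the optimum. This answers a question of Derezi\'nski and Warmuth, with a constant that is sharp when $p$ and $N$ grow proportionally.
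\end{abstract}

\section{Introduction}
Fisher's linear discriminant analysis (FLDA) \cite{Fisher} projects $D$-dimensional examples onto the directions that best separate their classes. A basic question is how many labeled examples are needed to find these directions. Bian and Tao \cite{BT} gave an answer for Gaussian classes with a common covariance. If the training sample size $N$ satisfies $D/N\to\gamma<1$, then a direction with population discrimination power $\lambda$ asymptotically retains at least the fraction
\begin{equation}\label{eq:BT}
{\max}^2\Big\{\cos\Big(\arccos\sqrt{\lambda/(\lambda+\gamma)}+\arccos\sqrt{1-\gamma}\Big),0\Big\}.
\end{equation}
Thus a linear number of labels is enough, and well separated classes keep about $1-\gamma$ of their discrimination power. Bian and Tao also tested the bound on benchmark data, treating each data set as the population and training on a random subset. It described three of their four data sets well. Two questions remain.
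\begin{enumerate}
\item Is a law of this kind available for \emph{every} population? With a uniformly random training set it is not, because such a set can miss the small subgroups that carry some of the features.
\item What is the \emph{best} such law? In particular, is the factor $1-\gamma$ a weakness of FLDA, or must every method pay it?
\end{enumerate}

\subsection{The Contribution of this Paper}
We answer both questions when the learner sees the unlabeled examples and decides which of them to label.

First, we construct a randomized selection that attains the exact Gaussian performance of FLDA on every data set, for every labeling and every $N>D$. This performance is strictly above (\ref{eq:BT}). Second, we add shrinkage and obtain a larger guarantee, which also covers $N\le D$. We prove that no method, adaptive or not, can asymptotically guarantee more. As $\lambda\to\infty$, the optimal fraction tends to $\max\{1-\gamma,0\}$.

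Third, we solve the underlying problem for least squares. With $p$ features and arbitrary responses,
\begin{equation}\label{eq:count}
N=p-1+\lceil p/\epsilon\rceil
\end{equation}
labels give an unbiased estimator with expected loss at most $1+\epsilon$ times the optimum. Whether $O(p/\epsilon)$ labels suffice for this was left open in \cite{DW,DWH1,DWH2}, where the best bound is $O(p\log p+p/\epsilon)$. For the mean squared error of the coefficients, our constant is exactly minimax at every finite size.

The construction draws the examples to be left \emph{unlabeled} from a determinantal distribution and imputes their labels linearly. For any assumed covariance of the labels, the average error of this scheme obeys a Mar\v cenko-Pastur type inequality. A suitable mixture over assumed covariances turns the average bound into one that holds for each labeling.

\subsection{Tools}
We use Newton's inequalities \cite{HLP} and three standard facts on Gaussian matrices \cite{BS,Ledoux}.

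\begin{mypropos}\label{p:newton}
Let $e_j$ be the $j$-th elementary symmetric polynomial of $m$ nonnegative numbers. Then $e_{j-1}e_{j+1}\le e_j^2$. If the numbers are positive and $1\le q\le m$, then
\[
\frac{e_q}{e_{q-1}}\le\frac{m-q+1}{mq}\,e_1 .
\]
\end{mypropos}

\begin{mypropos}\label{p:rmt}
Let $Z\in\R^{N\times D}$ have independent $\mathcal N(0,1)$ entries, with $D/N\to\gamma\in(0,\infty)$.
\begin{enumerate}
\item For $\lambda>0$, $\Tr((D/\lambda)I+Z^TZ)^{-1}$ converges in probability to the positive root $\mu$ of
\begin{equation}\label{eq:MP}
\frac1\mu=\frac1\lambda+\frac1{\gamma(1+\mu)} .
\end{equation}
\item If $\gamma<1$, the extreme singular values of $Z/\sqrt N$ converge in probability to $1\pm\sqrt\gamma$.
\item If $f$ is $\ell$-Lipschitz in the Frobenius norm, then $\Pr\{|f(Z)-\E f(Z)|>\eta\}\le2\exp(-\eta^2/(2\ell^2))$.
\end{enumerate}
\end{mypropos}

\subsection{Notations}
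We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. The pseudo-inverse of $A$ is $A^+$, its adjugate is $\adj A$, and $\preceq$ is the semidefinite order. The all-ones vector is $\one$. For $J\subset\{1,\dots,n\}$, the matrix $E_J$ consists of the columns of $I_n$ indexed by $J$, and $a_J=E_J^Ta$, $G_{JJ}=E_J^TGE_J$. For symmetric $G$, we write $e_j(G)=\sum_{|J|=j}\det G_{JJ}$, which is the $j$-th elementary symmetric polynomial of its eigenvalues.

\section{Main Result}
\subsection{Bounding Generalization Discrimination Power}
A \emph{pool} is a list of examples $x_1,\dots,x_n\in\R^D$, each belonging to one of $c+1$ classes. As in the experiments of \cite{BT}, the population is the uniform distribution on the pool. Let $\Sigma$ and $S$ be its within-class and between-class covariance matrices, with classes weighted by their frequencies. The total covariance $C=\Sigma+S$ depends only on the features. Our only assumption is that $\Sigma$ is nonsingular.

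Let $Sw_i=\lambda_i\Sigma w_i$ with $w_i^T\Sigma w_j=1\{i=j\}$, where $\lambda_1\ge\lambda_2\ge\cdots$ are the positive eigenvalues, at most $c$ in number. The generalization discrimination power of a projection matrix $\hW$ is
\begin{equation}\label{eq:Delta}
\Delta(\Sigma,S|\hW)=\Tr\big((\hW^T\Sigma\hW)^+\hW^TS\hW\big)=\sum_i\delta_i\lambda_i,\qquad
\delta_i=\max_{v}\frac{(v^T\Sigma w_i)^2}{v^T\Sigma v}.
\end{equation}
The maximum is over nonzero $v$ in the range of $\hW$, and $\delta_i=0$ if $\hW=0$. This is the factorization of \cite{BT}. It follows from $S=\sum_i\lambda_i\Sigma w_iw_i^T\Sigma$.

A \emph{linear design with $N$ labels} is a random pair $(\cI,T)$ whose distribution depends only on the features. Here $\cI$ is a set of $N<n$ indices, and $T$ is a matrix with $n$ columns that vanish outside $\cI$. If $Y\in\{0,1\}^{n\times(c+1)}$ is the class indicator matrix, then $\hW=TY$ can be computed from the labels in $\cI$.

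For $\lambda,\gamma>0$, let $\delta^*(\lambda,\gamma)$ be the unique root in $(0,1)$ of
\begin{equation}\label{eq:star}
\lambda(1-\delta)(1+\lambda\delta)=\gamma(1+\lambda)^2\delta .
\end{equation}

\begin{mythm}\label{t:flda}
Fix the features of a pool. In each case below, there is a linear design with $N$ labels such that, for every labeling with nonsingular $\Sigma$, the matrix $\hW=TY$ has rank at most $c$ and satisfies the stated bound.
\begin{enumerate}
\item If $N>D$ and $\gamma=D/N$, then
\begin{equation}\label{eq:main1}
\E\,\delta_i\ge(1-\gamma)\frac{\lambda_i}{\lambda_i+\gamma}\quad\text{for all }i.
\end{equation}
\item If $N\ge3$, $\gamma=D/(N-2)$ and $\lambda>0$ is given, then
\begin{equation}\label{eq:main2}
\E\,\delta_i\lambda_i\ge\delta^*(\lambda,\gamma)\,\lambda\quad\text{for all $i$ with }\lambda_i\ge\lambda .
\end{equation}
\end{enumerate}
\end{mythm}

The right side of (\ref{eq:main1}) is the product of the squared cosines of the two angles in (\ref{eq:BT}), so it exceeds (\ref{eq:BT}). It equals the limit of FLDA for two balanced Gaussian classes \cite{RY,WJ}. Neither bound depends on the pool size or on the number of classes.

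The theorem also applies to an infinite population with finite second moments and nonsingular $\Sigma$. Draw an independent unlabeled pool and let $n\to\infty$ with $D$, $N$ and $c$ fixed. The pool's matrices converge almost surely to those of the population, and hence so does $\Delta$, uniformly in $\hW$. The resulting bounds on $\E\Delta$ pass to the limit, with $\lambda_i>\lambda$ in part 2.

For the converse, a \emph{procedure} is any randomized algorithm that sees all the features and reads $N$ labels, each choice possibly depending on the earlier answers.

\begin{mythm}\label{t:converse}
Let $\lambda,\gamma,\eta>0$ and $D/N\to\gamma$. There is a constant $c$ such that the following holds for all large $D$. For every procedure that outputs a matrix $\hW$ of rank at most $c$, there is a pool with $c+1$ classes and $\lambda_1\ge\lambda$ on which
\[
\E\,\Delta(\Sigma,S|\hW)\le\delta^*(\lambda,\gamma)\,\lambda+\eta .
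\]
\end{mythm}

Together, the two theorems give the exact asymptotic number of labels needed to guarantee a fraction $\delta$ of a discrimination power $\lambda$:
\[
N\sim\frac{(1+\lambda)^2\,\delta}{\lambda(1-\delta)(1+\lambda\delta)}\,D .
\]
For large $\lambda$ this is about $D/(1-\delta)$. The loss $1-\gamma$, which \cite{BT} traced to covariance estimation, therefore remains in the worst case even when the total covariance is known and the labels are chosen.

\subsection{Bounding Generalization Error of Least Squares and Binary Classification}
Let $X\in\R^{n\times p}$ have full column rank. For a response vector $y\in\R^n$, let $w(y)=X^+y$ be the least squares solution and $r(y)=y-Xw(y)$ its residual. No model is assumed for $y$.

\begin{mythm}\label{t:ls}
\begin{enumerate}
\item Let $p\le N<n$ and let $L$ be any matrix with $p$ columns. There is a linear design with $N$ labels such that, for all $y$, $\E\,Ty=Lw(y)$ and
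\begin{equation}\label{eq:ls1}
\E\|Ty-Lw(y)\|^2\le\theta\,\Tr\big(L(X^TX)^{-1}L^T\big)\,\|r(y)\|^2,\qquad
\theta=\frac{n-N}{(n-p)(N-p+1)} .
\end{equation}
\item Let $X=[\one,X_c]$, where $X_c$ has $D$ centered columns, and let $v(y)=X_c^+y$ be the slope. Let $3\le N<n$, $\gamma=D/(N-2)$, and $t\in(0,1)$ with $\gamma t^2<1$. There is a linear design with $N$ labels such that, for all $y$,
\begin{equation}\label{eq:ls2}
\E\|X_c(Ty-v(y))\|^2\le\frac{(1-t)^2\|X_cv(y)\|^2+\gamma t^2\|r(y)\|^2}{1-\gamma t^2}.
\end{equation}
\end{enumerate}
If the right sides are multiplied by $1+\eta$, such designs can be sampled in time polynomial in the size of $X$ and $L$ and in $1/\eta$. The first design remains exactly unbiased.
\end{mythm}

Running times refer to real arithmetic, with eigendecomposition and scalar root finding as primitives. Taking $L=(X^TX)^{1/2}$ and $\widehat w=L^{-1}Ty$ in part 1 gives
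\begin{equation}\label{eq:loss}
\E\widehat w=w(y),\qquad \E\|X\widehat w-y\|^2\le\Big(1+\frac p{N-p+1}\Big)\min_w\|Xw-y\|^2,
\end{equation}
which proves (\ref{eq:count}). The right side of (\ref{eq:ls2}), divided by $n$, is the limiting risk of ridge regression with isotropic Gaussian features and independent noise \cite{Dicker,DoW}, written in terms of the shrinkage factor $t$.

\begin{mythm}\label{t:sharp}
The following lower bounds apply to all procedures, including adaptive, nonlinear and biased ones.
\begin{enumerate}
\item For every $p\le N<n$, no constant smaller than $\theta$ makes (\ref{eq:ls1}) attainable for all $X$ with $L=I$.
\item If $p\to\infty$ and $p/N\to\gamma\in(0,1)$, the smallest loss factor in (\ref{eq:loss}) that is attainable for all $n$ and $X$ tends to $1/(1-\gamma)$.
\end{enumerate}
\end{mythm}

Theorem \ref{t:ls} has two further consequences.

\begin{mycoly}\label{c:error}
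For a pool with two classes and $D<N<n$, there is a linear design with $N$ labels that yields an affine classifier with expected error at most
\[
\frac{N+1}{N-D}\cdot\frac1{1+\lambda_1}.
\]
\end{mycoly}

\begin{mycoly}\label{c:pop}
Let $x\in\R^p$ have a known distribution with finite nonsingular $\E xx^T$, and let $N\ge p$ and $\eta>0$. There are a random choice of $N$ query points and an estimator $\widehat w$, linear in their responses, with the following property. For every square-integrable response $y$, queried independently from its conditional distribution given $x$,
\[
\E\widehat w=w,\qquad \E(y-\widehat w^Tx)^2\le\Big(\frac{N+1}{N-p+1}+\eta\Big)\E(y-w^Tx)^2,
\]
where $w$ is the population least squares solution.
\end{mycoly}

In the language of approximation theory, the randomized $L_2$ error of any function class from $N$ point values is therefore at most $\sqrt{(N+1)/(N-p+1)}$ times its Kolmogorov $p$-width.

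\subsection{Related Work}
The asymptotics of two-class Gaussian FLDA go back to Deev and Raudys; see \cite{RY,WJ}. These results, like \cite{BT}, concern independent training examples from a specified model. The link between FLDA and least squares that we use is optimal scoring \cite{HTB}.

For arbitrary responses, Derezi\'nski and Warmuth \cite{DW} proved (\ref{eq:loss}) for $N=p$ by volume sampling the rows of $X$. Derezi\'nski, Warmuth and Hsu showed that this sampling fails to give relative loss $1+\epsilon$ for larger $N$, and obtained unbiased estimators with $O(p\log p+p/\epsilon)$ labels \cite{DWH1,DWH2}. The minimax problem in (\ref{eq:ls1}) was formulated in \cite{DCMW} and solved there up to constants when $N$ exceeds $p$ by a logarithmic factor. For $p=1$, the constant $\theta$ is familiar from survey sampling \cite{RHC}. Chen and Price \cite{CP} reached $O(p/\epsilon)$ labels with a biased estimator and an unspecified constant. Related bounds in approximation theory appear in \cite{CD,ChD}. Those of \cite{ChD} allow minimal oversampling, but grow at least like $(1-\gamma)^{-2}$ as $\gamma\to1$. See \cite{EKN} for a recent survey.

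The denominator $N-p+1$ is known from problems in which the covariance of the residual is given in advance. These include experimental design with white noise \cite{AB,NST,KO} and column subset selection, where Guruswami and Sinop \cite{GS} proved the factor $(N+1)/(N-p+1)$. The determinantal identities in our Lemma \ref{l:moments} are versions of those in \cite{GS,BBC,DKM}, and their resemblance to random matrix formulas was observed in \cite{DLM}. Our contribution is to pass from a known covariance to every response vector at once, while keeping both the constant and the unbiasedness. The potential function used for this follows the barrier method \cite{BSS} and its interpretation as regret minimization \cite{ALO}. The converse uses concentration of spectral statistics, as in \cite{GZ}, and the sliced responses of \cite{Li}.

\section{Proof of Main Result}
We state five lemmas and deduce the theorems from them. The lemmas are proved in Section \ref{s:proofs}.

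\subsection{On $\Delta(\Sigma,S|\hW)$}
Let $X_c$ be the centered feature matrix of the pool, so that $X_c^TX_c=nC$, and let $X=[\one,X_c]$. The function
\[
\psi_\lambda(u)=\frac{1-u}{1/\lambda+u},\qquad u\ge0,
\]
is convex and decreasing in $u$. For $u<1$ it is increasing in $\lambda$.

\begin{mylm}\label{l:score}
For each $i$ there is a vector $y^{(i)}$ in the range of $Y$ such that
\[
v(y^{(i)})=w_i,\qquad \|X_cw_i\|^2=n(1+\lambda_i),\qquad \|r(y^{(i)})\|^2=n(1+\lambda_i)/\lambda_i .
\]
Moreover, every $v$ in the range of $\hW$ satisfies
$\delta_i\lambda_i\ge\psi_{\lambda_i}\big(\|X_c(v-w_i)\|^2/\|X_cw_i\|^2\big)$.
\end{mylm}

Put $\omega=(1-\delta^*)/(1+\lambda\delta^*)\in(0,1)$. Substitution in (\ref{eq:star}) gives
\begin{equation}\label{eq:omega}
\gamma(1-\omega)(1+\lambda\omega)=\lambda\omega,\qquad \psi_\lambda(\omega)=\delta^*\lambda .
\end{equation}
The first identity says that $\mu=\lambda\omega$ solves (\ref{eq:MP}).

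\subsection{Properties of Determinantal Imputation}
Let $k=n-N$, and let $G\succeq0$ be an $n\times n$ matrix of rank $m\ge k$. Draw a set $J$ of size $k$ and impute the responses on it by
\begin{equation}\label{eq:impute}
\Pr(J)=\frac{\det G_{JJ}}{e_k(G)},\qquad \widehat y=y-E_JG_{JJ}^{-1}E_J^TGy .
\end{equation}
The vector $\widehat y$ minimizes $\widehat y^TG\widehat y$ among the vectors that agree with $y$ outside $J$. In particular, it depends only on the $N$ responses outside $J$. We call this scheme \emph{$G$-imputation}. The set $J$ can be sampled in polynomial time \cite{KT}. For $1\le j\le m$, define
\[
M_j=M_j(G)=\frac1{e_j(G)}\sum_{|J|=j}E_J\adj(G_{JJ})E_J^T,\qquad z_j=\frac{e_{j-1}(G)}{e_j(G)} .
\]

\begin{mylm}\label{l:moments}
The matrix $M_j$ commutes with $G$. Under $G$-imputation, $\E(y-\widehat y)=GM_ky$, and $\E\,a_J^TG_{JJ}^{-1}a_J\le a^TM_ka$ for every $a\in\R^n$.
\end{mylm}

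\begin{mylm}\label{l:spectrum}
\begin{enumerate}
\item On $\ker G$, the matrix $M_k$ acts as multiplication by $z_k$, and $z_k\le\frac{k}{m(m-k+1)}\Tr G^+$.
\item If $k<m$, $z=z_{k+1}$ and $\Gamma=(G+z^{-1}I)^{-1}$, then $M_k\preceq\Gamma$ and $\Tr\Gamma\ge z(N-1)$.
\end{enumerate}
\end{mylm}

\subsection{From Average Responses to Arbitrary Responses}
Suppose we wish to estimate $Fy$ for a given matrix $F$. By Lemma \ref{l:moments}, $\Tr(FM_kF^T)$ bounds the mean squared error of $F\widehat y$ when $y$ is random with second moment matrix $G^+$. The next lemma converts such average bounds into a bound for each $y$.

\begin{mylm}\label{l:transfer}
Let $F$ have $n$ columns, and let $P\in\R^{m\times n}$ have rank $m\ge k$. Suppose that
\begin{equation}\label{eq:hyp}
\Tr\big(FM_k(G)F^T\big)\le\Tr\big(PG^+P^T\big)\quad\text{for all }G\succeq0\text{ with }\ker G=\ker P .
\end{equation}
Then there is a linear design with $N$ labels such that $\E\|Ty-Fy\|^2\le\|Py\|^2$ for all $y$. The bound $(1+\eta)\|Py\|^2$ is attained by $Ty=F\widehat y$ for a mixture of $G$-imputations that can be sampled in polynomial time. If the rows of $F$ lie in $\ker P$, both designs satisfy $\E T=F$.
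\end{mylm}

\subsection{Properties of Gaussian Pools}
The converse rests on the fact that all subsets of size $N$ in a Gaussian pool of linear size are about equally informative.

\begin{mylm}\label{l:gauss}
Let $D/N\to\gamma\in(0,\infty)$ and $n=KD$ for a fixed integer $K>1/\gamma$. Let $Z\in\R^{n\times D}$ have independent $\mathcal N(0,1)$ entries, and let $Z_\cI$ be its rows in $\cI$. Put $\Pi_\cI=((D/\lambda)I+Z_\cI^TZ_\cI)^{-1}$. Then $\max_{|\cI|=N}|\Tr\Pi_\cI-\lambda\omega|\to0$ in probability.
\end{mylm}

\subsection{Proof of Theorem \ref{t:ls}}
Let the columns of $V$ be an orthonormal basis of the orthogonal complement of the range of $X$, so that $\|V^Ty\|=\|r(y)\|$. In both parts we verify (\ref{eq:hyp}) and apply Lemma \ref{l:transfer}.

1) We may assume $L\ne0$. Take $F=LX^+$ and $P=\sqrt\theta\,\|F\|_FV^T$, and note that $\|F\|_F^2=\Tr(L(X^TX)^{-1}L^T)$. The rows of $F$ lie in $\ker P$, which is the range of $X$. Here $m=n-p$ and $m-k+1=N-p+1$. Part 1 of Lemma \ref{l:spectrum} therefore gives
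\[
\Tr(FM_kF^T)=z_k\|F\|_F^2\le\theta\|F\|_F^2\Tr G^+=\Tr(PG^+P^T).
\]

2) Let $U=X_c(X_c^TX_c)^{-1/2}$, and take
\[
F=U^T,\qquad P=\begin{bmatrix}\sqrt{b_1}\,U^T\\ \sqrt{b_2}\,V^T\end{bmatrix},\qquad
b_1=\frac{(1-t)^2}{1-\gamma t^2},\quad b_2=\frac{\gamma t^2}{1-\gamma t^2}.
\]
Then $\ker P$ is spanned by $\one$, $m=n-1>k$, and $\|Py\|^2$ is the right side of (\ref{eq:ls2}). Given $G$, take $z$ and $\Gamma$ from part 2 of Lemma \ref{l:spectrum}, and put
\[
h=\Tr(U^T\Gamma U),\qquad a=\Tr(U^TG^+U),\qquad \rho=\Tr(V^TG^+V).
\]
The matrix $\Gamma$ has eigenvalue $z$ on $\one$. On $\one^\perp$, an eigenvalue $\kappa$ of $G^+$ corresponds to the eigenvalue
\[
\frac{\kappa z}{\kappa+z}\le\min\{\kappa,\ (1-t)^2\kappa+t^2z\}
\]
of $\Gamma$. Hence
\[
h\le(1-t)^2a+t^2Dz,\qquad z(N-1)\le\Tr\Gamma\le z+h+\rho .
\]
The second inequality says $Dz\le\gamma(h+\rho)$. Substituting it in the first gives $h\le b_1a+b_2\rho=\Tr(PG^+P^T)$. Since $\Tr(FM_kF^T)\le h$, this proves (\ref{eq:hyp}). Finally $Fy=(X_c^TX_c)^{1/2}v(y)$, so multiplying the resulting $T$ by $(X_c^TX_c)^{-1/2}$ gives (\ref{eq:ls2}).\hfill$\blacksquare$

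\subsection{Proof of Theorem \ref{t:flda}}
In both parts $Ty$ will estimate the slope $v(y)$. The response $\one$ has zero slope and zero residual, so the error bounds force $T\one=0$. The columns of $Y$ sum to $\one$, so $\hW=TY$ has rank at most $c$. Its range contains $v=Ty^{(i)}$.

1) Apply part 1 of Theorem \ref{t:ls} with $p=D+1$ and $L=[0,C^{1/2}]$, and multiply the resulting $T$ by $C^{-1/2}$. The trace in (\ref{eq:ls1}) is $D/n$, and $\theta\le1/(N-D)$. By Lemma \ref{l:score} and $\Sigma\preceq C$,
\[
\E v=w_i,\qquad \E\,v^T\Sigma v\le1+\frac\gamma{1-\gamma}\cdot\frac{1+\lambda_i}{\lambda_i}=\frac{\lambda_i+\gamma}{(1-\gamma)\lambda_i}.
\]
By (\ref{eq:Delta}), $|v^T\Sigma w_i|\le(\delta_i\,v^T\Sigma v)^{1/2}$. The Cauchy-Schwarz inequality gives
$1=(\E\,v^T\Sigma w_i)^2\le\E\delta_i\cdot\E\,v^T\Sigma v$, which proves (\ref{eq:main1}).

2) Apply part 2 of Theorem \ref{t:ls} with $t=1-\omega$. By (\ref{eq:omega}), $\gamma t<1$ and $\gamma t^2(\omega+1/\lambda)=\omega(1-\omega)$. For $\lambda_i\ge\lambda$, Lemma \ref{l:score} then gives
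\[
\E\frac{\|X_c(v-w_i)\|^2}{\|X_cw_i\|^2}\le\frac{\omega^2+\gamma t^2/\lambda}{1-\gamma t^2}=\omega .
\]
By the same lemma and Jensen's inequality, $\E\delta_i\lambda_i\ge\psi_{\lambda_i}(\omega)\ge\psi_\lambda(\omega)=\delta^*\lambda$.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{t:converse}}
We use a standard observation about adaptive queries. Each index is chosen from earlier answers and independent randomness, so the choices contribute no factor to the likelihood. Under a Gaussian prior, the posterior is therefore the Gaussian distribution obtained by treating the final set $\cI$ as fixed in advance.

By continuity, choose $\lambda'>\lambda$ with $\delta^*(\lambda',\gamma)\lambda'<\delta^*(\lambda,\gamma)\lambda+\eta/3$, and let $\omega'$ correspond to $\lambda'$. Take the rows of $Z$ in Lemma \ref{l:gauss} as the features, and let
\begin{equation}\label{eq:prior}
y=Z\beta+\xi,\qquad \beta\sim\mathcal N(0,(\lambda'/D)I),\qquad \xi\sim\mathcal N(0,I),
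\end{equation}
with $Z$, $\beta$ and $\xi$ independent. Divide $\R$ into $c+1$ intervals, and let the class of example $j$ be the interval containing $y_j$. Put $u=\beta/\|\beta\|$. Below, $o(1)$ denotes a term that tends to zero in probability, uniformly over procedures.

\emph{The pool.} For independent standard normal variables $g$ and $g'$, let $s$ be the variance of the conditional mean of $g$ given the interval containing $\sqrt{\lambda'}g+g'$. Then $s\le\lambda'/(1+\lambda')$, and finer partitions bring $s$ arbitrarily close to this value. Fix a partition with $s>\lambda/(1+\lambda)$. This fixes $c$.

Given $\beta$, the components of the examples orthogonal to $u$ are independent of the classes. Their class means have squared norm $O(1/K)+o(1)$. The law of large numbers, applied to the components along $u$, thus gives $\|S-suu^T\|\le O(K^{-1/2})+o(1)$. Proposition \ref{p:rmt} gives the same bound for $\|C-I\|$.

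For the pair $(I-suu^T,\,suu^T)$, the only positive eigenvalue is $s/(1-s)>\lambda$. If $Q$ is the orthogonal projector onto the range of $\hW$, the discrimination power for this pair is
\[
\frac{s\|Qu\|^2}{1-s\|Qu\|^2}\le\psi_{\lambda'}(1-\|Qu\|^2).
\]
Near this pair, $\lambda_1$ and $\Delta$ are continuous in operator norm, uniformly in $D$ and in $\hW$ of rank at most $c$. Fix $K$ large. Then, on an event $\mathcal G$ determined by $(Z,\beta,\xi)$ and of probability tending to one, $\Sigma$ is nonsingular, $\lambda_1\ge\lambda$, and
\begin{equation}\label{eq:good}
\Delta(\Sigma,S|\hW)\le\psi_{\lambda'}(1-\|Qu\|^2)+\eta/3\quad\text{for all such }\hW .
\end{equation}

\emph{The procedure.} Condition on $Z$, on the procedure's randomness, and on the values $y_j$ at the queried indices. This determines $Q$. The posterior of $\beta$ is Gaussian, with some mean $\bar\beta$ and covariance $\Pi_\cI\preceq(\lambda'/D)I$, where $\Pi_\cI$ is formed with $\lambda'$. Write $d=\beta-\bar\beta$. Conditionally, $\|Qd\|^2$ has mean at most $c\lambda'/D$. The centered variables $\|d\|^2-\Tr\Pi_\cI$ and $\bar\beta^Td$ have variances at most $2\lambda'^2/D$ and $\lambda'\|\bar\beta\|^2/D$. Also $\E\|\bar\beta\|^2\le\lambda'$ and $\|\beta\|^2=\lambda'+o(1)$. Lemma \ref{l:gauss} now gives
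\[
\|Q\beta\|^2\le\|\bar\beta\|^2+o(1)=\lambda'-\Tr\Pi_\cI+o(1)=\lambda'(1-\omega')+o(1).
\]
The right side of (\ref{eq:good}) is bounded, and it is at most $\psi_{\lambda'}(\omega')+\eta/3+o(1)$. By (\ref{eq:omega}), $\E[\Delta\mid\mathcal G]\le\delta^*(\lambda,\gamma)\lambda+\eta$ for large $D$. Some pool arising from $\mathcal G$ therefore satisfies the claimed bound.\hfill$\blacksquare$

\subsection{Proof of Theorem \ref{t:sharp}}
A bound that holds for every $y$ also holds on average under a prior.

1) Let $q=N-p+1$ and $s=n-p+1$. Let $X$ be block diagonal, with blocks $\one\in\R^s$ and $aI_{p-1}$. Take $y=X\beta+\xi$ with independent $\beta\sim\mathcal N(0,bI)$ and $\xi\sim\mathcal N(0,I)$, so that $\E\|r(y)\|^2=s-1$. The average error of any procedure is at least the minimum over $\cI$ of the trace of the posterior covariance of $w(y)$.

Let $b\to\infty$. This trace diverges unless $\cI$ contains all of the last $p-1$ rows. In that case $\cI$ contains $q$ of the first $s$ rows, and the posterior variance of the mean of the first $s$ responses tends to $1/q-1/s$. Any attainable constant is therefore at least
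\[
\frac{1/q-1/s}{(s-1)\,(1/s+(p-1)/a^2)} .
\]
As $a\to\infty$, this tends to $(s-q)/(q(s-1))=\theta$.

2) The upper bound is (\ref{eq:loss}). For the lower bound, take $D=p$ and the prior (\ref{eq:prior}), with any $\lambda'>0$ and large $K$. Fix a realization $X=Z$ on which the limits in Lemma \ref{l:gauss} and in part 2 of Proposition \ref{p:rmt} hold up to $o(1)$. Then
\[
\E\|\widehat w-\beta\|^2\ge\lambda'\omega'-o(1),\qquad \E\|w(y)-\beta\|^2=\Tr(X^TX)^{-1}=O(1/K).
\]
Also $X^TX\succeq n(1-O(K^{-1/2}))I$ and $\E\|r(y)\|^2\le n$. Let $p\to\infty$ and then $K\to\infty$. The ratio of $\E\|X(\widehat w-w(y))\|^2$ to $\E\|r(y)\|^2$ is in the limit at least $\lambda'\omega'$. By (\ref{eq:MP}), $\lambda'\omega'\to\gamma/(1-\gamma)$ as $\lambda'\to\infty$. Adding one gives the claimed factor.\hfill$\blacksquare$

\section{Numerical Evaluations}
The table compares the three guarantees on the retained fraction at the same value of $\gamma$. Its entries are values of the formulas, not experimental results. The bound (\ref{eq:BT}) is for Gaussian classes and random training examples. The other two are for arbitrary pools and chosen labels.
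\begin{center}
\begin{tabular}{cc|ccc}
$\gamma$&$\lambda$&Bound (\ref{eq:BT})&Bound (\ref{eq:main1})&Optimum $\delta^*$\\\hline
0.5&1&0.029&0.333&0.414\\
0.5&10&0.287&0.476&0.496\\
0.9&1&0&0.053&0.259\\
0.9&10&0.001&0.092&0.236\\
2&1&--&--&0.123\\
2&10&--&--&0.063
\end{tabular}
\end{center}
The unbiased design needs no knowledge of $\lambda$, and for fixed $\gamma<1$ its guarantee approaches the optimum as $\lambda$ grows. Shrinkage matters most when $\gamma$ is close to one or above it.

\section{Proofs of Lemmas and Corollaries}\label{s:proofs}
\subsection{Proof of Lemma \ref{l:score}}
Write $\lambda=\lambda_i$ and $w=w_i$. Replace each entry of $X_cw$ by its class average and multiply by $(1+\lambda)/\lambda$. The result $y^{(i)}$ is centered and lies in the range of $Y$. It satisfies
\[
\frac1nX_c^Ty^{(i)}=\frac{1+\lambda}\lambda Sw=Cw,\qquad \frac1n\|y^{(i)}\|^2=\frac{(1+\lambda)^2}{\lambda}.
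\]
Its slope is therefore $w$. Since $w^TCw=1+\lambda$, its mean squared residual is $(1+\lambda)^2/\lambda-(1+\lambda)=(1+\lambda)/\lambda$.

The last claim is trivial for $v=0$. Otherwise write $v=aw+v'$ with $v'^T\Sigma w=0$. Then $v'^TCw=0$ as well. Put $b=v'^TCv'\ge v'^T\Sigma v'$. The squared sine of the angle between $X_cv$ and $X_cw$ is $u=b/(a^2(1+\lambda)+b)$, and
\[
\delta_i\lambda\ge\frac{\lambda a^2}{a^2+b}=\psi_\lambda(u).
\]
The claim follows because $u\le\|X_c(v-w)\|^2/\|X_cw\|^2$ and $\psi_\lambda$ is decreasing.

\subsection{Proof of Lemma \ref{l:moments}}
The gradient of the determinant at a symmetric matrix is its adjugate. Hence $M_j=\nabla e_j(G)/e_j(G)$. Since $e_j$ is invariant under orthogonal conjugation, $M_j$ is diagonal in any orthonormal eigenbasis of $G$. If $G$ has eigenvalues $g_1,\dots,g_n$, the corresponding eigenvalues of $M_j$ are
\begin{equation}\label{eq:eig}
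e_{j-1}(g_{-i})/e_j(G),\qquad i=1,\dots,n,
\end{equation}
where $g_{-i}$ omits $g_i$.

Write $M_k=M'+M''$, where $M'$ collects the sets $J$ with $G_{JJ}$ nonsingular. Then $M'=\E\,E_JG_{JJ}^{-1}E_J^T$ and $M''\succeq0$, which proves the inequality. If $G_{JJ}$ is singular, the matrix $H=E_J\adj(G_{JJ})$ satisfies $H^TGH=0$, and hence $H^TG=0$. Thus $M''G=0$, and $\E(y-\widehat y)=M'Gy=M_kGy=GM_ky$.

\subsection{Proof of Lemma \ref{l:spectrum}}
1) If $g_i=0$, then (\ref{eq:eig}) with $j=k$ equals $z_k$. Let $q=m-k+1$. Since $e_j(G)=e_m(G)\,e_{m-j}(G^+)$, we have $z_k=e_q(G^+)/e_{q-1}(G^+)$. Now apply Proposition \ref{p:newton} to the $m$ positive eigenvalues of $G^+$.

2) Fix $i$ and put $f_j=e_j(g_{-i})$, with $f_{-1}=0$. Then $e_j(G)=g_if_{j-1}+f_j$. For $1\le j\le m$ we have $f_{j-1}>0$, and (\ref{eq:eig}) equals $(g_i+f_j/f_{j-1})^{-1}$. The inequalities $f_{j+1}f_{j-1}\le f_j^2$ and $f_jf_{j-2}\le f_{j-1}^2$ give
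\[
\frac{e_{j+1}(G)}{e_j(G)}\le\frac{f_j}{f_{j-1}}\le\frac{e_j(G)}{e_{j-1}(G)} .
\]
The left inequality with $j=k$ gives $M_k\preceq\Gamma$. The right one with $j=k+1$ gives $\Gamma\preceq M_{k+1}$. By Euler's identity for homogeneous polynomials, $\Tr(GM_{k+1})=k+1$. Therefore
\[
n-z^{-1}\Tr\Gamma=\Tr(G\Gamma)\le k+1,
\]
which is the second claim.

\subsection{Proof of Lemma \ref{l:transfer}}
The proof has three steps.

i) \emph{The error matrix and a bounded estimate of it.} For a positive definite $m\times m$ matrix $R$ with $\Tr R=1$, let $G=P^TR^{-1}P$. Then $\ker G=\ker P$ and $PG^+P^T=R$. For a row $a^T$ of $F$ and a set $J$ with $G_{JJ}$ nonsingular, put
\[
h_{a,J}=R^{-1}PE_JG_{JJ}^{-1}a_J,\qquad \xi_{a,J}=h_{a,J}^TRh_{a,J}=a_J^TG_{JJ}^{-1}a_J .
\]
By (\ref{eq:impute}), $a^T(y-\widehat y)=h_{a,J}^TPy$. Thus $G$-imputation satisfies
\begin{equation}\label{eq:A}
\E\|F\widehat y-Fy\|^2=(Py)^TA(R)\,Py,\qquad A(R)=\sum_a\E\,h_{a,J}h_{a,J}^T,
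\end{equation}
where the sum is over the rows of $F$. Let $\mu_a=a^TM_ka$. Lemma \ref{l:moments} and (\ref{eq:hyp}) give
\[
\Tr(RA(R))\le\sum_a\mu_a\le1 .
\]
A row with $\mu_a=0$ contributes nothing to $A(R)$.

Define a random matrix $\widehat A$ as follows. Choose row $a$ with probability $\mu_a$, and set $\widehat A=0$ with the remaining probability. Draw $J$ as in (\ref{eq:impute}), but with $G+aa^T/\mu_a$ in place of $G$. Set $\widehat A=0$ if $G_{JJ}$ is singular, and otherwise
\[
\widehat A=\frac{2\,h_{a,J}h_{a,J}^T}{\mu_a+\xi_{a,J}} .
\]
By the matrix determinant lemma, $e_k(G+aa^T/\mu_a)=2e_k(G)$. A set $J$ with $G_{JJ}$ nonsingular is therefore drawn with $(\mu_a+\xi_{a,J})/(2\mu_a)$ times its probability under $G$. It follows that
\begin{equation}\label{eq:Ahat}
\E\widehat A=A(R),\qquad 0\le\Tr(R\widehat A)\le2,\qquad \E\Tr(R\widehat A)\le1 .
\end{equation}

ii) \emph{The mixture.} For an $m\times m$ matrix $B\succeq0$, define
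\[
\Psi(B)=\min_{u>\|B\|}\{u-\log\det(uI-B)\}.
\]
At the minimizer $u$, the matrix $R(B)=(uI-B)^{-1}$ has trace one. Fix $\alpha\in(0,1/20]$ and $\tau=\lceil m\alpha^{-2}\log(1/\alpha)\rceil$. Start from $B_0=0$. For $\ell=0,\dots,\tau-1$, set $R_\ell=R(B_\ell)$, draw $\widehat A_\ell$ from $R_\ell$ as in step i), and set $B_{\ell+1}=B_\ell+\alpha\widehat A_\ell$.

Let $x_\ell=\alpha\Tr(R_\ell\widehat A_\ell)\le2\alpha$. The update has rank at most one and $x_\ell<1$. The minimizer for $B_\ell$ therefore remains admissible for $B_{\ell+1}$, and
\[
\Psi(B_{\ell+1})\le\Psi(B_\ell)-\log(1-x_\ell)\le\Psi(B_\ell)+\frac{x_\ell}{1-2\alpha}.
\]
By (\ref{eq:Ahat}), $\E\Psi(B_\tau)\le\Psi(0)+\tau\alpha/(1-2\alpha)$.

We also need a lower bound on $\Psi$. Note that $\Psi(0)=m-m\log m$ and $\log(u/m)\le\alpha u/m-1+\log(1/\alpha)$. At the minimizer $u$ for $B$, this gives
\[
\Psi(B)\ge u-m\log u\ge\Psi(0)+(1-\alpha)\|B\|-m\log(1/\alpha).
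\]
Combining the two bounds,
\[
\Big\|\E\,\frac1\tau\sum_{\ell<\tau}A(R_\ell)\Big\|=\frac{\|\E B_\tau\|}{\alpha\tau}\le\frac{(1-2\alpha)^{-1}+\alpha}{1-\alpha}\le1+5\alpha .
\]
The design runs this iteration, which reads no labels. It then picks $\ell$ uniformly, performs a fresh $G$-imputation with $G=P^TR_\ell^{-1}P$, and outputs $Ty=F\widehat y$. By (\ref{eq:A}), its error is at most $(1+5\alpha)\|Py\|^2$ for every $y$. With $\alpha=\min\{\eta/5,1/20\}$, it runs in polynomial time. If the rows of $F$ lie in $\ker P$, then $FG=0$, and Lemma \ref{l:moments} gives $\E T=F$.

iii) \emph{The limit.} Replace $T$ by its conditional expectation $T_J$ given the unlabeled set $J$. This keeps the zero columns and the mean, and it does not increase the error. Let $\pi_J$ be the probability of $J$. Summing the error bound over the coordinate vectors $y$ gives
\[
\sum_J\pi_J\|T_J-F\|_F^2\le2\|P\|_F^2 .
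\]
Take a sequence $\alpha\to0$ along which all $\pi_J$ and all $\sqrt{\pi_J}(T_J-F)$ converge. If $\pi_J$ has a positive limit, then $T_J$ converges. If $\pi_J\to0$, then its contribution $\pi_J(T_J-F)$ to the bias vanishes, and its nonnegative contribution to the error can be dropped. The limiting design has error at most $\|Py\|^2$, and it is unbiased whenever the approximating designs are.

\subsection{Proof of Corollary \ref{c:error}}
Code the classes by $y_j=\pm1$, and apply (\ref{eq:loss}) with $X=[\one,X_c]$ and $p=D+1$. Classify by the sign of the fitted value. Each mistake contributes at least one to $\|X\widehat w-y\|^2$. With two classes, $y$ is an affine function of $y^{(1)}$. Lemma \ref{l:score} therefore gives $\|r(y)\|^2/n=\mathrm{Var}(y)/(1+\lambda_1)\le1/(1+\lambda_1)$, and the claim follows.

\subsection{Proof of Corollary \ref{c:pop}}
We draw a large unlabeled pool by rescaled volume sampling, as in \cite{DWH2}, and apply Theorem \ref{t:ls} to it. Change coordinates so that $\E xx^T=I$, and let $\sigma^2=\E(y-w^Tx)^2$. Draw $x_1,\dots,x_n$ independently, with density $g(x)=(1+\|x\|^2/p)/2$ relative to the distribution of $x$. Put
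\[
u_j=\frac{x_j}{\sqrt{g(x_j)}},\quad \rho_j=\frac{y_j-w^Tx_j}{\sqrt{g(x_j)}},\quad
H=\frac1n\sum_ju_ju_j^T,\quad b=\frac1n\sum_ju_j\rho_j,\quad s=\frac1n\sum_j\rho_j^2 .
\]
Then $\|u_j\|^2\le2p$, $\E u_ju_j^T=I$, $\E u_j\rho_j=0$ and $\E\rho_j^2=\sigma^2$.

Now reweight the distribution of the pool by $\det H/\E\det H$, and write $\E'$ for the new expectation. The reweighting does not involve the responses. Use $u_j$ as features and $y_j/\sqrt{g(x_j)}$ as responses. The least squares solution on this pool is $w+H^{-1}b$.

By Cramer's rule, the $i$-th coordinate of $(\adj H)b$ is $\det(n^{-1}\sum_ju_j\tilde u_j^T)$, where $\tilde u_j$ is $u_j$ with its $i$-th coordinate replaced by $\rho_j$. By the Cauchy-Binet formula and independence, its expectation is a multiple of $\det\E u_1\tilde u_1^T$. This matrix has a zero column. When $H$ is singular, $(\adj H)b=0$ because $b$ lies in the range of $H$. Hence $\E'H^{-1}b=0$.

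Let $n\to\infty$ with $p$ and $N$ fixed. The matrix $H$ is bounded and tends to $I$ in probability, so $\E\det H\to1$. It also differs by $O(1/n)$ from a matrix independent of $(u_1,\rho_1)$. By symmetry among the examples,
\[
\E\big[s\,1\{H\not\succeq I/2\}\big]=o(1)\sigma^2,\qquad \E[s\Tr\adj H]=(p+o(1))\sigma^2,
\]
uniformly over responses. When $H\succeq I/2$ we have $\|H^{-1}b\|^2\le4\|b\|^2$, and $\E\|b\|^2\le2p\sigma^2/n$. For any nonsingular $H$ we have $b^TH^{-1}b\le s$, so $\det H\,\|H^{-1}b\|^2\le\|\adj H\|\,s$. These facts give $\E'\|H^{-1}b\|^2=o(1)\sigma^2$.

Apply to the pool the polynomial-time design of Theorem \ref{t:ls}, part 1, with $L=I$ and accuracy $\eta'$. Its output $\widehat w$ reads $N$ responses and is conditionally unbiased for $w+H^{-1}b$. The pool's residual sum of squares is at most $ns$. Therefore $\E'\widehat w=w$ and
\[
\E'\|\widehat w-w\|^2\le\E'\|H^{-1}b\|^2+\frac{(1+\eta')\,\E'[s\Tr H^{-1}]}{N-p+1}
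=\Big(\frac{(1+\eta')\,p}{N-p+1}+o(1)\Big)\sigma^2 .
\]
The left side is the excess loss. Taking $\eta'$ small and $n$ large completes the proof.

\section{Conclusion}
The dependence of discriminant analysis on the ratio $D/N$, previously derived for Gaussian classes, can be achieved on every data set by choosing the examples to label. The optimal guarantee is $\delta^*(\lambda,\gamma)$, and Gaussian features are asymptotically the hardest case. The same construction gives unbiased least squares estimators with the optimal number of labels.

Our guarantees are in expectation over the design, and the exact constants come from a limit of polynomial-time designs. The converse in Theorem \ref{t:converse} uses a large constant number of classes. The optimal fraction for exactly two classes may be larger than $\delta^*$, and we leave it open.

\end{document}
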